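# Partially Observed Trajectory Inference under Unknown Forces using Unique Continuation

Claude

*Autonomous unpublished manuscript*

## Abstract

In partially observed trajectory inference, one sees unpaired snapshots of some coordinates of a diffusing population and asks for the law of its full trajectories. The guarantees of Gu, Chien and Greenewald assume an observability condition, which they verify for linear models whose unknown force is zero or constant. We prove observability when the initial latent law is unknown and the force is any smooth, time-dependent, compactly supported gradient field of the observed variables. With one hidden coordinate, Kalman's rank condition is necessary and sufficient. For the constant velocity and constant acceleration models in any dimension, a regular initial law with independent position, velocity and acceleration suffices. We also treat nonlinear dynamics priors with any number of hidden coordinates. There, the snapshots and a view of the latent state over an arbitrarily small window determine the force and the latent law everywhere, with Hölder stability and a polynomial estimation rate. The main mechanism is parabolic unique continuation, and it fails without process noise.

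## 1 Introduction

Many experiments record a population at successive times without following any individual. If the whole state is measured, such snapshots determine the trajectory law of a diffusion driven by an arbitrary time-dependent potential (Lavenant et al., 2024; Chizat et al., 2022). Often, however, part of the state is hidden. The usual example is velocity.

Gu et al. (2025) brought hidden states into this theory by adding a known dynamics prior, such as the constant velocity model of target tracking. Their analysis assumes *ensemble observability*: the observed marginals determine the latent ones, although the potential is unknown. They check this for certain linear priors with no unknown potential, and note that a constant force can be added. They leave open larger classes of potentials, and ensemble observability for stochastic systems more generally.

There is a clear obstacle. A cloud may spread because its hidden velocities are dispersed, or because a force pushes it outward. The data form one function of time and position, and the unknown potential is already such a function. Nothing seems to be left over for the hidden state.

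We show that process noise can remove this ambiguity. Noise carries individuals everywhere, so a discrepancy between two latent explanations of the same snapshots cannot stay confined. Two such explanations that agree over one small window agree everywhere, even where the force is unknown (Theorem 3.2). For linear priors and localized forces, agreement also propagates both ways in time (Theorem 3.3). In several basic models the snapshots themselves supply the initial agreement, so no side information is needed (Theorem 3.1). To our knowledge, these are the first ensemble observability results in which both the initial latent law and a time-dependent force are unknown and nonparametric.

**Related works** The closest results are those of Zeng et al. (2016), for known linear dynamics, and their stochastic version in Gu et al. (2025, App. B). Guan et al. (2024; 2025) and Nguyen and Malysheva (2026) study identifiability from snapshots of the full state. Wang and Jacobs (2026) allow hidden variables and give a local rank criterion, for a finite-dimensional parameter and a known initial latent law. Observability with unknown inputs is classical for a single tracked trajectory (Hautus, 1983).

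Recovering a time-dependent potential from a density, given the initial state, is the problem of Runge and Gross (1984). Versions for classical particles appear in Chan and Finken (2005) and Klatt et al. (2023). From this literature we take the idea of differentiating the density until an elliptic equation for the potential appears.

Carleman estimates with two large parameters are standard (Fursikov and Imanuvilov, 1996; Le Rousseau and Lebeau, 2012), and we prove the version we need. Coupling a parabolic estimate to an elliptic one follows the treatment of the Stokes system by Fabre and Lebeau (1996). Continuing backward in time in an exterior region, and then inward, is the strategy of Escauriaza et al. (2003).

**Notation** We write $\langle x\rangle=(1+|x|^2)^{1/2}$. Gradients and Laplacians act on the space variables of the function concerned. The constants $c,C>0$ may change from line to line. A tilde marks the second of two populations.

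## 2 Latent Trajectory Inference with an Unknown Force

The latent state is $x=(y,z)\in\mathbb R^p\times\mathbb R^q=\mathbb R^d$, and only $y=C_gx$ is observed. For $t\in[0,1]$, individuals follow

$$dX_t=b(t,X_t)\,dt+B\,u(t,Y_t)\,dt+\sqrt\tau\,dW_t,\qquad u=-\nabla\psi. \tag{1}$$

The dynamics prior $b$, the matrix $B\in\mathbb R^{d\times p}$ and the diffusivity $\tau>0$ are *known*. The force $u$ and the initial law $\mathbf P_0$ are *unknown*. We call $(\mathbf P_0,u)$ a *population*. It has a path law $\mathbf P$, latent marginals $\mathbf P_t$ with densities $f(t,x)$ for $t>0$, and *snapshots* $\rho(t,y)=\int f\,dz$.

**Definition 1** (Observability; cf. Gu et al., 2025, Def. 1). A class of populations is *observable* if any two members with the same snapshots have the same initial law and the same force.

Two such members then have the same path law, and in particular the same latent marginals.

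**Theoretical assumptions** We assume that $b$ and $u$ are smooth, that each of their derivatives grows at most linearly in space, and that each derivative involving a space variable is bounded. We assume that $\mathbf P_0$ is sub-Gaussian: $\int e^{c|x|^2}d\mathbf P_0\le2$ for some $c>0$. Point masses are allowed. We use three further terms.

- A family of populations is *bounded* if these conditions hold with common constants.
- A population is *localized* if $u(t,y)=0$ for $|y|\ge R$. The radius $R$ need not be known.
- An initial law is *regular* if it has a smooth positive density whose derivatives of every order are $O(e^{-c|x|^2})$.

Finally, the force must reach the output. We assume the following throughout.

**Assumption 2.1** (Relative degree $r$). One of the following holds.

- $r=1$. We set $\Gamma=C_gB$.
- $r\ge2$. The state splits into blocks $x=(x_1,\dots,x_r)$ with $x_1=y$. For $i<r$, the block $b_i$ depends only on $(t,x_1,\dots,x_{i+1})$, and $B_i=0$. We set $\Gamma=(\partial_{x_2}b_1)\cdots(\partial_{x_r}b_{r-1})B_r$.

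In both cases, $\xi\cdot\Gamma(t,x)\xi>0$ for all $(t,x)$ and all $\xi\ne0$.

For a linear prior $b=Ax$, it is enough that the first nonzero Markov parameter $C_gA^{r-1}B$ have a definite symmetric part. To obtain the blocks, use orthonormal coordinates adapted to the nested spans of the rows of $C_g,\dots,C_gA^{i-1}$ for $i<r$, and change the sign of $B$ if needed.

For a scalar output, this only asks that $C_ge^{tA}B\not\equiv0$. That condition is necessary, since otherwise $Y$ does not depend on the force.

## 3 Observability via Unique Continuation

### 3.1 Observability from snapshots alone

**Theorem 3.1** (Observability).

(i) *One hidden coordinate.* Let $q=1$ and
$$b(t,y,z)=\big(a_1(t,y)+ez,\ a_2(t,y)+\gamma z\big),\qquad e\in\mathbb R^p,\ \gamma\in\mathbb R.$$
The class of all localized populations is observable if and only if $e\neq0$. For a linear prior, this is Kalman's rank condition.

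(ii) *Kinematic models.* Let $r\ge2$, $x_i\in\mathbb R^p$, $b=(x_2,\dots,x_r,0)$ and $B_r=I$. The class of localized populations whose initial law is regular and makes $x_1,\dots,x_r$ independent is observable.

(iii) *General linear priors.* Let $b=Ax$, and let $J\subset(0,1)$ be a nonempty open interval. The class of localized populations whose force vanishes for $t\in J$ is observable if and only if the deterministic system $\dot x=Ax$ is ensemble observable. By this we mean that the laws of $C_ge^{tA}X_0$, $t\in[0,1]$, determine the law of $X_0$ among sub-Gaussian laws.

Part (i) covers every observable linear system with $\operatorname{rank}C_g=d-1$ that satisfies Assumption 2.1. This rank condition is the criterion that Gu et al. (2025) use for force-free models. The proof, in Appendix D, rests on the next two theorems.

### 3.2 Continuation from a small window

Our main technical result needs no linearity, localization or independence, and allows any number of hidden coordinates.

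**Theorem 3.2** (Continuation in space). Fix a bounded family of populations, an open interval $I\subset(0,1)$, a connected open set $\Omega\subset\mathbb R^p$, and an open ball $U\subset\Omega$. For two members of the family, let

$$\delta=\|\tilde\rho-\rho\|_{L^1(I\times\Omega)}+\|\tilde f-f\|_{L^1(I\times U\times\mathbb R^q)}.$$

If $r=1$, add $\|\tilde u-u\|_{L^1(I\times U)}$ to $\delta$. For every compact $K\subset I\times\Omega$ there are $C,\theta>0$, independent of the pair, such that

$$\sup_{(t,y)\in K}\Big(|\tilde u-u|+\int|\tilde f-f|\,dz\Big)\le C\delta^\theta. \tag{2}$$

In particular, if $\delta=0$, the forces and latent densities agree over all of $I\times\Omega$.

For example, suppose that positions are recorded everywhere in a constant velocity model, and velocities only inside one small ball. Then the trajectory law is determined. No individual has to be tracked through the ball.

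The difference of the latent densities solves a parabolic equation driven by the difference of the forces. Equality of the snapshots gives an elliptic equation for the difference of the potentials. Its source contains up to $r$ derivatives of hidden moments, which is in general too many for a direct unique continuation argument. We use the triangular form of the prior to recover all but two of these derivatives, and a second large parameter to absorb the rest. See Appendices A and B.

### 3.3 Continuation in time

**Theorem 3.3** (Continuation in time). Let $b=Ax$, and consider two localized populations with the same snapshots. Suppose $\mathbf P_{t_*}=\tilde{\mathbf P}_{t_*}$, where either $t_*\in(0,1)$, or $t_*=0$ and the initial law is regular. Then the populations are equal.

The proof is in Appendix C. Combined with Theorem 3.2, it shows that in these models the window may be arbitrarily small in time as well as in space.

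### 3.4 Minimum distance estimation

Let $t_1,\dots,t_n$ be independent uniform times, and observe the output $Y_i$ of a fresh individual at time $t_i$. Write $\nu_{\mathbf P}$ for the law of $(t_i,Y_i)$ and $\hat\nu_n$ for the empirical measure.

In the *windowed* experiment we also record the hidden state whenever $Y_i\in U$. Then $\nu_{\mathbf P}$ has a second component, the law of $(t_i,X_i)$ restricted to $\{y\in U\}$, and $\hat\nu_n$ has its empirical counterpart.

Fix $k>(d+1)/2$ and a bounded family $\mathcal M$ containing the truth. Let $\hat{\mathbf P}_n$ minimize $\|\nu_{\mathbf R}-\hat\nu_n\|_{H^{-k}}$ over $\mathbf R\in\mathcal M$, up to an error $1/n$. Searching a countable dense set makes this choice measurable.

**Theorem 3.4** (Consistency).

(i) Suppose $\mathcal M$ is observable, and closed under weak convergence of $\mathbf P_0$ and locally uniform convergence of $u$. Then, almost surely, $\hat{\mathbf P}_n\to\mathbf P$ weakly on path space and $\hat u_n\to u$ locally uniformly.

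(ii) In the windowed experiment with $r\ge2$, for every compact $K\subset(0,1)\times\mathbb R^p$ there are $C,c>0$ such that, uniformly over $\mathcal M$,

$$\mathbb E\sup_K\Big(|\hat u_n-u|+\int|\hat f_n-f|\,dz\Big)\le Cn^{-c}.$$

For instance, in Theorem 3.1(i) with $e\ne0$, one may take for $\mathcal M$ all populations with given bounds and a given support radius.

The restriction to $\mathcal M$ matters. The consistency argument of Gu et al. (2025) applies observability to every path law that competes in their entropy minimization. The last example below shows that this stronger property fails even for the constant velocity model.

## 4 Examples

**Standard models** The constant velocity model is
$$dY=Z\,dt+\sqrt\tau\,dW,\qquad dZ=u(t,Y)\,dt+\sqrt\tau\,dW'.$$
It has $r=2$ and $\Gamma=I$. The constant acceleration model has $r=3$ and $\Gamma=I$. The SDE of Gu et al. (2025) with potential $\Psi(t,x)=\psi(t,y)$ is the case $b=-\Xi$, $B=C_g^\top$, $r=1$.

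The remaining examples show why the hypotheses are there. They use the constant velocity model, with $p=1$ unless stated otherwise.

**No noise** Let $\tau=0$. Take $\psi\in C_c^\infty(\mathbb R)$ with negative minimum. Take a smooth $\Phi\ge0$, vanishing on $[0,\infty)$, such that $f=\Phi(z^2/2+\psi(y))$ is a probability density. For each $\kappa>0$, the density $\kappa^{-1}f(y,z/\kappa)$ is stationary under the potential $\kappa^2\psi$. All these populations have the same snapshots and vanish for large $|y|$. So Theorems 3.1(i) and 3.2 hold for every $\tau>0$ and fail at $\tau=0$.

**No localization** Under the force $-k(t)y$, a centered Gaussian population stays Gaussian. Its covariances $\alpha=\mathbb EY^2$, $\beta=\mathbb EYZ$ and $\omega=\mathbb EZ^2$ solve
$$\dot\alpha=2\beta+\tau,\qquad\dot\beta=\omega-k\alpha,\qquad\dot\omega=\tau-2k\beta.$$
Take a nondegenerate solution with $k=0$, and solve $\dot\epsilon=-2\beta\epsilon/\alpha$ with $\epsilon(0)=1$. Then $(\alpha,\beta,\omega+\epsilon)$ is a solution for $k=\epsilon/\alpha$, and it has the same snapshots.

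**Two hidden coordinates** Let $p=2$ and $u=0$. Take centered Gaussian initial laws with identity covariance, except that $\mathbb EY^1Z^2=-\mathbb EY^2Z^1=\epsilon$. The snapshots do not depend on $\epsilon$. So the independence in Theorem 3.1(ii), or the window in Theorem 3.2, cannot simply be dropped.

**Forces depending on the hidden state** Let $f$ be a force-free solution. Put $h=\partial_z^2\chi$, with $\chi\in C_c^\infty((0,1)\times\mathbb R^2)$ small and nonzero. Since $\int h\,dz=\int zh\,dz=0$, the equation
$$\partial_z\big(F(f+h)\big)=-(\partial_t+z\partial_y-\tfrac\tau2\Delta)h$$
has a smooth, compactly supported solution $F(t,y,z)$. The force $F$ produces the density $f+h$, with the same initial law and the same snapshots as $f$.

## 5 Conclusion

Process noise makes it possible to separate an unknown time-dependent force from an unknown hidden state. We have not obtained a rate for estimation from snapshots alone. The exponent in Theorem 3.4(ii) is not optimized, and we make no claim about the cost of computing the estimator. It also remains open whether the pause in Theorem 3.1(iii) can be removed when $q\ge2$.

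## A Moment Equations

**Lemma A.1** (Regularity). Fix $t_0>0$. Uniformly over a bounded family, every derivative of $f$ is $O(e^{-c|x|^2})$ on $[t_0,1]\times\mathbb R^d$, and $f$ has a positive lower bound on each compact subset. For a single population with regular initial law, the same holds with $t_0=0$.

*Proof.* Gronwall's lemma gives $|X_t|\le C(1+|X_0|+\sup|W|)$, so $\mathbb Ee^{c|X_t|^2}\le C$. The marginals solve the Fokker–Planck equation, which is uniformly parabolic with smooth coefficients. Hence $f$ is smooth for $t>0$.

Rescale a backward parabolic cylinder at $(t,x)$, of radius $c/\langle x\rangle$, to unit size. The rescaled coefficients are bounded in every $C^k$, uniformly in $x$. For such equations, each derivative of a solution at the top center is bounded by a constant times its $L^1$ norm on the cylinder (Lieberman, 1996). If the cylinder meets $t=0$, one adds a local $C^k$ norm of the initial data. Undoing the scaling costs a power of $\langle x\rangle$, which proves the upper bounds.

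A fixed ball carries mass at least $1/2$ at all times. The parabolic Harnack inequality therefore gives the lower bound for $t_0>0$. For regular initial laws it extends to $t_0=0$ by continuity. ∎

For two populations, set
$$h=\tilde f-f,\qquad\varrho=\tilde\rho-\rho,\qquad\phi=\tilde\psi-\psi.$$
Let $L=b\cdot\nabla_x+\frac\tau2\Delta_x$, $\mathcal D=\partial_t-\frac\tau2\Delta_y$ and $b_1=C_gb$. Subtracting the Fokker–Planck equations gives

$$\partial_th=L^*h-\nabla_x\cdot(Bj),\qquad j=\tilde u\tilde f-uf=\tilde uh-f\nabla\phi. \tag{3}$$

A *test function* is a smooth $m(t,x)$ all of whose derivatives grow at most polynomially. Its *moment* is $M[m](t,y)=\int mh\,dz$. Testing (3) against $m$ times a function of $y$ yields

$$\begin{aligned}\mathcal DM[m]={}&M[(\partial_t+L)m]-\nabla_y\cdot M[mb_1+\tau\nabla_ym]\\&+\int\nabla_xm\cdot Bj\,dz-\nabla_y\cdot\int m\,C_gBj\,dz.\end{aligned} \tag{4}$$

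Suppose $r\ge2$. A test function has *level* $\ell\in\{2,\dots,r\}$ if it depends only on $(t,x_1,\dots,x_\ell)$. Thus every test function has level $r$. A *term of weight $k$* is a function $\partial_y^\alpha M[m]$, where $m$ has some level $\ell$ with $|\alpha|+\ell\le k$. Its *order* is $|\alpha|$.

If $m$ has level $\ell<r$, both integrals in (4) vanish. Hence

$$\mathcal DM[m]=M[m']+\nabla_y\cdot M[m''],\qquad m'\text{ of level }\ell+1,\quad m''\text{ of level }\ell. \tag{5}$$

So on such terms, $\mathcal D$ raises the weight by at most one.

**Lemma A.2** (Equation for the potential). Let $\mathsf a=\int\Gamma f\,dz$. Then

$$\nabla\cdot(\mathsf a\nabla\phi-E)=\mathcal D^r\varrho. \tag{6}$$

If $r=1$, then $E=M[b_1+\Gamma\tilde u]$. If $r\ge2$, each component of $E$ is a finite sum of terms of weight $r+1$.

*Proof.* For $r=1$, take $m=1$ in (4).

For $r\ge2$, set $m_2=b_1$ and $m_{i+1}=(\partial_t+L)m_i$ for $i<r$. Then $m_i$ has level $i$, and
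$$\partial_{x_{i+1}}m_{i+1}=(\partial_{x_i}m_i)(\partial_{x_{i+1}}b_i).$$
Hence $(\partial_{x_r}m_r)B_r=\Gamma$. Applying (4) to the components of $m_r$ gives

$$\mathcal DM[m_r]=-\mathsf a\nabla\phi+\text{terms of order at most one}. \tag{7}$$

These terms have weight $r+1$. By (5) and induction, for $2\le i\le r$,
$$\mathcal D^{i-2}M[m_2]=M[m_i]+\text{terms of weight }i\text{ and order at least one}.$$
For $i=r$, the terms in this remainder have level below $r$. We may therefore apply $\mathcal D$ once more, using (5) and (7), to get $\mathcal D^{r-1}M[m_2]=-\mathsf a\nabla\phi+E$. Finally, (4) with $m=1$ reads $\mathcal D\varrho=-\nabla\cdot M[m_2]$. ∎

By Assumption 2.1 and Lemma A.1, the matrix $\mathsf a$ has bounded derivatives and satisfies $\xi\cdot\mathsf a\xi\ge c|\xi|^2$ on compact subsets of $(0,1]\times\mathbb R^p$. These bounds are uniform over a bounded family.

## B Proofs for Continuation in Space

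### B.1 A Carleman estimate

Let $\sigma(t,y)$ be smooth near a point $\omega_0$, with $\sigma(\omega_0)=0$ and $\nabla_y\sigma(\omega_0)\neq0$. For $\lambda\ge1$, set
$$\varphi=\sigma+\tfrac\lambda2\sigma^2.$$
Let $\mathbb B_\lambda$ be a small ball about $\omega_0$ on which $\lambda|\sigma|\le\frac12$ and $|\nabla_y\sigma|\ge\frac12|\nabla_y\sigma(\omega_0)|$. On this ball, $|\varphi|\le1$.

**Lemma B.1.** Let $P=\kappa\partial_t-\nabla_y\cdot(\mathsf g\nabla_y)+\mu$, where $\kappa\in\{0,1\}$, $\mu\ge0$ is constant, and $\mathsf g(t,y)$ is smooth, symmetric and uniformly positive definite. There are $C$, $\lambda_0$ and $s_0(\lambda)\ge\lambda$ such that, for $\lambda\ge\lambda_0$, $s\ge s_0(\lambda)$ and $w\in C_c^\infty(\mathbb B_\lambda)$,

$$\sum_{|\alpha|\le2}(s+\sqrt\mu)^{2-|\alpha|}\|e^{s\varphi}\partial_y^\alpha w\|_{L^2}\le C\Theta\,\|e^{s\varphi}Pw\|_{L^2},\qquad\Theta:=\sqrt{s/\lambda}.$$

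The constants depend only on $\sigma$ and on the ellipticity and $C^3$ norm of $\mathsf g$. In particular, $C$ does not depend on $\lambda$, $s$ or $\mu$.

*Proof.* We may take $w$ real. Put $v=e^{s\varphi}w$, $V=\mathsf g\nabla\varphi$ and $Q=V\cdot\nabla\varphi$. Then $e^{s\varphi}Pw=P_+v+P_-v$, where
$$P_+=-\nabla\cdot\mathsf g\nabla+\mu-s^2Q-\kappa s\,\partial_t\varphi,\qquad P_-=\kappa\partial_t+s(2V\cdot\nabla+\nabla\cdot V).$$
Integration by parts gives

$$\begin{aligned}2\langle P_+v,P_-v\rangle={}&4s\int\mathsf g^{il}\,\partial_iv\,\partial_lV^k\,\partial_kv-\int\nabla v\cdot\big(\kappa\partial_t\mathsf g+2s\,V\!\cdot\!\nabla\mathsf g\big)\nabla v\\&+2s\int v\,\mathsf g\nabla v\cdot\nabla(\nabla\cdot V)+\int\big(2s^3\,V\cdot\nabla Q+O_\lambda(s^2)\big)v^2.\end{aligned}$$

The constant $\mu$ does not appear, because $P_-$ is skew-symmetric. With errors bounded independently of $\lambda$,
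$$\partial_lV^k=\lambda\,\partial_l\sigma\,(\mathsf g\nabla\sigma)^k+O(1),\qquad V\cdot\nabla Q=2\lambda(1+\lambda\sigma)^2(\nabla\sigma\cdot\mathsf g\nabla\sigma)^2+O(1).$$
The leading part of the first integral is $4s\lambda\int(\nabla v\cdot\mathsf g\nabla\sigma)^2\ge0$. So for $\lambda$ large, and then $s$ large,
$$\|e^{s\varphi}Pw\|^2\ge\|P_+v\|^2+c\lambda s^3\|v\|^2-Cs\|\nabla v\|^2.$$

Since $\mu\ge0$, we also have $c\|\nabla v\|^2\le\langle P_+v,v\rangle+Cs^2\|v\|^2$. Thus $Cs\|\nabla v\|^2\le\frac12\|P_+v\|^2+C's^3\|v\|^2$. Increasing $\lambda_0$ gives
$$\|P_+v\|^2+\lambda s^3\|v\|^2\le C\|e^{s\varphi}Pw\|^2.$$

Next, $\|(-\nabla\cdot\mathsf g\nabla+\mu)v\|^2\ge\|\nabla\cdot\mathsf g\nabla v\|^2+\mu^2\|v\|^2$. The elliptic $H^2$ estimate at each time therefore gives
$$\|\nabla^2v\|+(\mu+s^2)\|v\|\le C\big(\|P_+v\|+s^2\|v\|\big)\le C\Theta\|e^{s\varphi}Pw\|.$$
Interpolate for $\nabla v$. Then return to $w$, using $|\nabla\varphi|\le C$ and $|\nabla^2\varphi|\le C\lambda\le Cs$. ∎

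### B.2 Crossing a hypersurface

We work in the setting of Theorem 3.2, where $\delta$ is bounded over the family. Subtracting a function of time, we make $\phi$ vanish at the center of $U$.

Call a point of $I\times\Omega$ *good* if it has a neighborhood $O$, and there are $C,\theta>0$, such that
$$\|h\|_{L^1(O\times\mathbb R^q)}+\|\phi\|_{L^1(O)}\le C\delta^\theta$$
for all pairs in the family. The good set is open.

Interpolation with Lemma A.1 and the bounds on the forces upgrades this estimate. On a compact set of good points, any given derivative of $\phi$, or of $\langle z\rangle^Nh$, is uniformly $O(\delta^\theta)$ for some $\theta>0$. The same holds for derivatives of $\varrho$ on compact subsets of $I\times\Omega$.

All points of $I\times U$ are good. The bound on $h$ there is part of $\delta$. The bound on $\nabla\phi$ is part of $\delta$ if $r=1$, and follows from (7) if $r\ge2$.

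**Proposition B.2.** Let $\sigma_0$ be smooth near $\omega_0\in I\times\Omega$, with $\sigma_0(\omega_0)=0$ and $\nabla_y\sigma_0(\omega_0)\ne0$. If all nearby points with $\sigma_0>0$ are good, then $\omega_0$ is good.

*Proof.* Use the weight of Appendix B.1 with $\sigma(\omega)=\sigma_0(\omega)-|\omega-\omega_0|^2$. Take $\chi\in C_c^\infty(\mathbb B_\lambda)$ equal to one near $\omega_0$. For functions of $(t,y)$, define
$$\|w\|_k=\sum_{|\alpha|\le k}s^{k-|\alpha|}\|\chi e^{s\varphi}\partial_y^\alpha w\|_{L^2},\qquad k=0,1,2.$$
Define $\|h\|_k$ in the same way from $H=\langle z\rangle^Nh$, with derivatives in all of $x$. Note that $s\|\cdot\|_k\le\|\cdot\|_{k+1}$.

Only finitely many test functions occur below. We fix $N>q/2$ so large that $\|M[m]\|_k\le C\|h\|_k$ for all of them.

Call a quantity *negligible* if it is at most $C's^{C'}(e^{-cs}+e^s\delta^\theta)$, where $C',c,\theta>0$ may depend on $\lambda$. Write $X\lesssim X'$ if $X\le CX'$ plus a negligible quantity, with $C$ independent of both $s$ and $\lambda$.

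On the support of the derivatives of $\chi$, the distance to $\omega_0$ is bounded below. Each point there either has $\varphi\le-c$, or lies in a fixed compact subset of $\{\sigma_0>0\}$. So commutators with $\chi$ are negligible, and we can apply Lemma B.1 to $\chi$ times any of our functions.

*Step 1: the latent density.* Let $k=2$ if $r=1$, and $k=1$ if $r\ge2$. In the second case $C_gB=0$, so the divergence in (3) does not differentiate $\nabla\phi$. In both cases, on $\mathbb B_\lambda\times\mathbb R^q$,
$$|(\partial_t-\tfrac\tau2\Delta_x)H|\le C\langle z\rangle\big(|\nabla_xH|+|H|\big)+Ce^{-c|z|^2}\sum_{|\alpha|\le k}|\partial^\alpha_y\phi|.$$
Take the Fourier transform in $z$, with dual variable $\eta$. Apply Lemma B.1 with $\mu=\tau|\eta|^2/2$, and use Plancherel's theorem.

The coefficient $\langle z\rangle$ is unbounded, so we split at $\langle z\rangle=\epsilon\sqrt{\lambda s}=\epsilon s/\Theta$. The inner region contributes at most $C\epsilon s\|h\|_1\le C\epsilon\|h\|_2$. We fix $\epsilon$ small enough to absorb this. By Lemma A.1, the outer region contributes at most $C\Theta\exp(s-c\epsilon^2\lambda s)$, which is negligible for large $\lambda$. Hence

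$$\|h\|_2\lesssim\Theta\|\phi\|_k. \tag{8}$$

*Step 2: the potential.* Apply Lemma B.1 to (6), with $\kappa=\mu=0$ and $\mathsf g$ the symmetric part of $\mathsf a$. The antisymmetric part gives a first-order operator. It contributes at most $C\Theta\|\phi\|_1\le C(\Theta/s)\|\phi\|_2$, which is absorbed. The contribution of $\mathcal D^r\varrho$ is negligible. Hence

$$\|\phi\|_2\lesssim\Theta\|E\|_1. \tag{9}$$

*Step 3: the moments.* Let $r\ge2$. We claim that every term $T$ of weight $r+1$ satisfies

$$\|T\|_1\lesssim\|h\|_2. \tag{10}$$

This is immediate for order at most one. If $T=\partial_i\partial^{\alpha}M[m]$ has order at least two, then $m$ has level below $r$. Apply Lemma B.1 with $P=\mathcal D$ to $\partial^\alpha M[m]$. By (5),

$$\|T\|_1\le\|\partial^\alpha M[m]\|_2\lesssim\Theta\sum_{T'}\|T'\|_0. \tag{11}$$

The sum is finite. Each $T'$ has weight $r+1$, and its order lies between one and the order of $T$.

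We use (11) in two ways. First, $\|T'\|_0\le\|T''\|_1$, where $T''$ is $T'$ with one derivative removed. Orders are at most $r-1$ and $\Theta\ge1$. Induction on the order therefore gives the crude bound $\|T\|_1\lesssim\Theta^r\|h\|_2$ for terms of weight $r+1$.

Second, $\|T'\|_0\le s^{-1}\|T'\|_1$. Use (11) in this form $r$ times, stopping at any term of order at most one, and then use the crude bound. This gives
$$\|T\|_1\lesssim\big(1+(\Theta/s)^r\Theta^r\big)\|h\|_2.$$
Since $\Theta^2/s=1/\lambda\le1$, this proves (10).

*Step 4: absorption.* If $r\ge2$, then (8)–(10) give
$$\|\phi\|_2\lesssim\Theta\|h\|_2\lesssim\Theta^2\|\phi\|_1\le\lambda^{-1}\|\phi\|_2.$$
If $r=1$, then $\|E\|_1\le C\|h\|_1\le Cs^{-1}\|h\|_2$. So (8) and (9) again give $\|\phi\|_2\lesssim\lambda^{-1}\|\phi\|_2$.

Now fix $\lambda$ large. Then $\|\phi\|_2$ is negligible, and by (8) so is $\|h\|_2$. Let $c\in(0,1)$ be the decay rate in these bounds. Choose a neighborhood $O$ of $\omega_0$ on which $\chi=1$ and $\varphi\ge-c/4$. For all sufficiently large $s$, uniformly over the family,
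$$\|H\|_{L^2(O\times\mathbb R^q)}+\|\phi\|_{L^2(O)}\le C\big(e^{-cs/2}+e^{2s}\delta^\theta\big).$$
For small $\delta>0$, take $s=\frac\theta4\log(1/\delta)$. For $\delta=0$, let $s\to\infty$. For $\delta$ bounded below, the a priori bounds suffice. Thus $\omega_0$ is good. ∎

### B.3 Proof of Theorem 3.2

Suppose some slice $\{t_0\}\times\Omega$ contains a point that is not good. The slice is connected and contains good points. So there is a good point $(t_0,y_0)$, and a closed ball in $\Omega$ centered at $y_0$, such that the ball contains a point that is not good at time $t_0$.

Choose $\epsilon>0$ so that the segment $[t_0-\epsilon,t_0+\epsilon]\times\{y_0\}$ is good. For $a>0$, consider the ellipsoids $\{\sigma_a\ge0\}$, where
$$\sigma_a=1-\frac{(t-t_0)^2}{\epsilon^2}-\frac{|y-y_0|^2}{a^2}.$$
They are good for small $a$. By compactness, there is a least $a>0$ for which the ellipsoid contains a point $\omega_0$ that is not good.

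Every point with $\sigma_a>0$ lies in a smaller ellipsoid, and so is good. Hence $\sigma_a(\omega_0)=0$. Since $\omega_0$ is not on the segment, $\nabla_y\sigma_a(\omega_0)\ne0$. This contradicts Proposition B.2.

So every point of $I\times\Omega$ is good. The interpolation in Appendix B.2 now gives (2). ∎

## C Proofs for Continuation in Time

We prove Theorem 3.3. Here $\varrho=0$ and $h(t_*)=0$, and both forces vanish for $|y|\ge R$.

### C.1 Forward in time

We work on $(t_*,t_*+\epsilon)\cap(0,1)$. By (6), the field $\mathsf a\nabla\phi-E$ is divergence-free. It has Gaussian decay in $y$, so it is orthogonal to $\nabla\phi$. Ellipticity on $\{|y|\le R\}$ gives

$$\|\nabla\phi\|_{L^2_{t,y}}\le C\|E\|_{L^2_tL^2(|y|\le R)}. \tag{12}$$

Let $H=\langle x\rangle^Nh$ with $N$ large. The drift $b+B\tilde u$ is Lipschitz. So for $r\ge2$, the energy estimate for (3) is
$$\tfrac d{dt}\|H\|^2+\tfrac\tau2\|\nabla H\|^2\le C\|H\|^2+C\|\nabla\phi\|\,\|H\|,$$
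with $L^2$ norms in space. It follows that

$$\|H\|_{L^2_tH^1_x}\le C\|\nabla\phi\|_{L^1_tL^2_y}\le C\sqrt\epsilon\,\|\nabla\phi\|_{L^2_{t,y}}. \tag{13}$$

If $w(t_*)=0$, the interior estimate for the heat equation reads
$$\|\nabla^2w\|_{L^2_tL^2(|y|\le R')}\le C\big\||\mathcal Dw|+|w|\big\|_{L^2_tL^2(|y|\le R'+1)},$$
with $C$ independent of $\epsilon\le1$. Take a term of weight $r+1$ and order at least two, and let $w$ be this term with two derivatives removed. By (5), the estimate bounds the term by terms of weight $r+1$ and lower order, on a larger ball. By induction, the right side of (12) is at most $C\|H\|_{L^2_tH^1_x}$. With (13), we obtain

$$\|\nabla\phi\|_{L^2_{t,y}}\le C\sqrt\epsilon\,\|\nabla\phi\|_{L^2_{t,y}}. \tag{14}$$

For $r=1$, the energy estimate is $\frac d{dt}\|H\|^2\le C\|H\|^2+C\|\nabla\phi\|^2$. It gives $\|H\|_{L^2_{t,x}}\le C\sqrt\epsilon\|\nabla\phi\|_{L^2_{t,y}}$. Since $E$ is then an undifferentiated moment, (14) again follows.

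For small $\epsilon$, (14) forces $\nabla\phi=0$, and hence $h=0$. The constants are uniform on $[t_*,1]$, so finitely many steps reach time $1$.

### C.2 Backward in time

Let $t_*>0$. Fix $t_0\in(0,t_*)$, and let $t\in[t_0,t_*)$ with $t_*-t\le\epsilon$. The source $S=-\nabla\cdot(Bj)$ in (3) is supported in $\{|y|\le R\}$ and is $O(e^{-c|z|^2})$.

For $\xi\in\mathbb C^d$, put $\xi_s=e^{-sA^\top}\xi$. With the bilinear dot product, the function $\exp(\xi_s\cdot x-\frac\tau2\int_0^s\xi_a\cdot\xi_a\,da)$ is annihilated by $\partial_s+L$. Since $h(t_*)=0$,

$$\int e^{\xi\cdot x}h(t,x)\,dx=-\int_0^{t_*-t}e^{-\frac\tau2\int_0^s\xi_a\cdot\xi_a\,da}\int e^{\xi_s\cdot x}S(t+s,x)\,dx\,ds. \tag{15}$$

Let $\mathbf e$ be the unit vector of the first observed coordinate $y^1$. Take $\xi=\zeta\mathbf e+i\eta$, with $\zeta\in\mathbb C$ and real $\eta\perp\mathbf e$, and call the left side $\Phi(\zeta)$. By Lemma A.1, $\Phi$ is entire, satisfies $|\Phi|\le Ce^{C|\zeta|^2}$, and is bounded on the imaginary axis.

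For small $\epsilon$, the observed part of $\operatorname{Re}\xi_s$ has norm at most $2|\zeta|$, and its hidden part is $O(s|\zeta|)$. So the inner integral in (15) is at most $C\exp(2R|\zeta|+Cs^2|\zeta|^2)$ in modulus.

In the sector $|\arg\zeta|\le\pi/8$, we also have $\operatorname{Re}(\xi_a\cdot\xi_a)\ge c|\zeta|^2-C|\eta|^2$. The resulting factor $e^{-cs|\zeta|^2}$ cancels $e^{Cs^2|\zeta|^2}$ once $\epsilon$ is small, independently of $\eta$. Therefore $e^{-3R\zeta}\Phi(\zeta)$ is bounded in this sector.

The two sectors $\pi/8\le|\arg\zeta|\le\pi/2$ have opening less than $\pi/2$. The function has order at most two and is bounded on their sides. By the Phragmén–Lindelöf principle, it is bounded on the whole right half-plane.

By the Paley–Wiener theorem, the Fourier transform of $h(t)$ in the coordinates other than $y^1$ vanishes for $y^1>3R$. This holds for every $\eta$, so $h(t,x)=0$ whenever $y^1>3R$.

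Both forces vanish there too. Apply Theorem 3.2 with $\Omega=\mathbb R^p$ and $U$ a ball in this half-space. It gives $h=0$ and $\tilde u=u$ for $\max(t_0,t_*-\epsilon)<t<t_*$. The step $\epsilon$ is uniform on $[t_0,1]$, so we can iterate down to $t_0$. Letting $t_0\to0$, weak continuity gives $\mathbf P_0=\tilde{\mathbf P}_0$. ∎

## D Proofs for Observability and Consistency

### D.1 Proof of Theorem 3.1

**(i)** If $e=0$ and $u=0$, the output evolves on its own, and the initial law of $Z$ is invisible.

Let $e\ne0$, and take two populations with the same snapshots. Both forces vanish on a half-space $\mathcal H=\{e\cdot y>R|e|\}$. Put $M_l=M[z^l]$. On $(0,1)\times\mathcal H$, equation (4) becomes
$$e\cdot\nabla M_{l+1}=-\mathcal DM_l-\nabla\cdot(a_1M_l)+l\gamma M_l+la_2M_{l-1}+\tfrac\tau2l(l-1)M_{l-2}.$$

We have $M_0=\varrho=0$. If $M_0,\dots,M_l$ vanish on $(0,1)\times\mathcal H$, then $M_{l+1}$ is constant along rays in the direction $e$. It tends to zero along them by Lemma A.1, so it vanishes too.

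Thus all moments of $h(t,y,\cdot)$ vanish for $y\in\mathcal H$. This function has Gaussian tails, so its Fourier transform is entire, and it must be zero. Theorem 3.2, with $U\subset\mathcal H$ and $\Omega=\mathbb R^p$, gives $h=0$ and $\tilde u=u$ everywhere for $t\in(0,1)$. Letting $t\to0$ identifies the initial laws.

**(ii)** Integrating (1) gives
$$Y_t=\sum_{i=1}^r\frac{t^{i-1}}{(i-1)!}X_{0,i}+G_t+R_t.$$
Here $G_t$ is a Gaussian vector of known law, independent of $X_0$. Since $u$ is bounded, $|R_t|\le Ct^r$ for a deterministic $C$.

Let $\Lambda_i(\eta)=\log\mathbb Ee^{\eta\cdot X_{0,i}}$. By independence,
$$\log\mathbb Ee^{\xi\cdot Y_t}-\log\mathbb Ee^{\xi\cdot G_t}=\sum_{i=1}^r\Lambda_i\Big(\frac{t^{i-1}\xi}{(i-1)!}\Big)+O(t^r|\xi|).$$
The snapshots determine the left side.

Suppose they determine $\Lambda_1,\dots,\Lambda_{l-1}$, where $1\le l\le r$. Subtract those terms, put $\xi=(l-1)!\,t^{1-l}\eta$, and let $t\to0$. The error and the terms with $i>l$ tend to zero, so the limit is $\Lambda_l(\eta)$. By induction, the snapshots determine $\mathbf P_0$. Theorem 3.3 with $t_*=0$ then determines the force.

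**(iii)** Fix $t_*\in J$. For small $s\ge0$, the output $Y_{t_*+s}$ is $C_ge^{sA}X_{t_*}$ plus an independent Gaussian vector of known law.

So if two populations have the same snapshots, the characteristic functions of $\mathbf P_{t_*}$ and $\tilde{\mathbf P}_{t_*}$ agree at $e^{sA^\top}C_g^\top\xi$, for all $\xi\in\mathbb R^p$ and all small $s\ge0$. They are entire, so the agreement extends to all $s$. Deterministic ensemble observability gives $\mathbf P_{t_*}=\tilde{\mathbf P}_{t_*}$, and Theorem 3.3 applies.

Conversely, two sub-Gaussian initial laws that the deterministic system does not separate produce the same snapshots under (1) with $u=0$. ∎

### D.2 Proof of Theorem 3.4

Since $k>(d+1)/2$, the map from a point to its Dirac mass is bounded and continuous into $H^{-k}$. The law of large numbers in Hilbert space gives $\|\hat\nu_n-\nu_{\mathbf P}\|_{H^{-k}}\to0$ almost surely, and independence gives $\mathbb E\|\hat\nu_n-\nu_{\mathbf P}\|_{H^{-k}}^2\le C/n$. By the definition of the estimator,

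$$D_n:=\|\nu_{\hat{\mathbf P}_n}-\nu_{\mathbf P}\|_{H^{-k}}\le2\|\hat\nu_n-\nu_{\mathbf P}\|_{H^{-k}}+1/n.$$

**(i)** The family $\mathcal M$ is compact, by the theorems of Prokhorov and Arzelà–Ascoli. Along a convergent sequence in $\mathcal M$, couple the initial states so that they converge almost surely, and use a common Brownian motion. Gronwall's lemma shows that the paths converge uniformly. So the path law and $\nu$ are continuous on $\mathcal M$.

Since $D_n\to0$, every limit point of the estimators has the true snapshots. By observability, it is the true population.

**(ii)** Choose an open interval $I\Subset(0,1)$, a ball $U'\Subset U$, and a ball $\Omega\supset U'$ with $K\subset I\times\Omega$. Multiply the two components of $\nu_{\hat{\mathbf P}_n}-\nu_{\mathbf P}$ by smooth cutoffs in $(t,y)$. Take these equal to one on $I\times\Omega$ and $I\times U'$, and compactly supported in $(0,1)\times\mathbb R^p$ and $(0,1)\times U$, respectively.

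The products are $O(D_n)$ in $H^{-k}$, and bounded in $H^k$ by Lemma A.1. Hence they are $O(D_n^{1/2})$ in $L^2$. Their uniform Gaussian tails then give $\delta\le CD_n^{1/4}$, where $\delta$ is defined with the window $U'$. Theorem 3.2 and Jensen's inequality finish the proof. ∎
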